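\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vopt}{\mathcal{V}_{\mathrm{opt}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Des}{\mathcal{D}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{assumption}{Assumption}

\title[Efficient recycling in SMC samplers]{Asymptotically efficient recycling
in sequential Monte Carlo samplers with black-box kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The waste-free SMC sampler of Dau and Chopin keeps the intermediate states of
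its MCMC moves. We determine how much information an SMC run contains, and show
how to extract all of it. The initial distribution and the kernels are treated
as black boxes. The kernels must be invariant and the weight functions bounded;
neither ergodicity nor reversibility is assumed. For a fixed sequence of targets
and a growing budget, we compute the exact local minimax risk for the
normalising constant, and construct an unbiased control variate estimate that
attains it. This risk depends on the sampler only through the number of calls
to each black box. Hence a recycled sampler with one MCMC step per iteration is
asymptotically at least as accurate as any standard or waste-free sampler with
chains of fixed length that makes the same numbers of calls. If its sample sizes
and resampling probabilities are also learned, the one-step sampler attains a
lower bound that holds for adaptive black-box algorithms in general: for all of
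them on a finite state space, and otherwise for those that do not concentrate
their calls on rare sets. We also show that the usual waste-free estimate of an
expectation may have an exponentially larger asymptotic variance than standard
SMC, whatever the length of its chains.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

A sequential Monte Carlo (SMC) sampler \citep{DDJ06} carries a population of
particles from a tractable distribution $\nu$ to a target $\pi_T$ through
intermediate distributions $\pi_t$. At each iteration the particles are
resampled, moved by $k$ steps of a Markov chain Monte Carlo (MCMC) kernel, and
reweighted. The output provides estimates of expectations under $\pi_T$ and of
its normalising constant.

\citet{DC22} point out two weaknesses of this scheme. Its performance depends
heavily on $k$, which is hard to choose, and only the last of the $k$ states
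produced by each move is used. Their waste-free sampler runs a smaller number of
chains, of length $P$, and keeps all their states. They prove central limit
theorems for it. On an artificial example, they show that its long-run variance
is at most four times that of standard SMC with the best $k$, at equal cost.
They ask whether it dominates standard SMC in asymptotic variance, possibly
under conditions on the mixing of the kernels.

\subsection{Motivation and plan}

An estimate may use every state and still lose information. To decide whether a
sampler wastes anything, one needs the smallest error that \emph{any} use of its
output could achieve. The question is meaningful once we say what the user does
not know. We take the view that SMC software takes: one may evaluate the weight
functions, draw from $\nu$, and apply the kernels, and one knows that the
kernels are invariant.

Assume that the weight functions are bounded, fix $T$, and let the budget tend
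to infinity. We obtain the following answers.

\begin{enumerate}
\item The best achievable variance is given by an explicit variational formula
  (Theorem~\ref{thm:lower}). It involves the number of calls to $\nu$ and to
  each kernel, but not the way these calls are arranged into chains.
\item This variance is attained by adding to the usual estimate a combination of
  control variates read off the run (Theorem~\ref{thm:upper}). The coefficients
  are fitted by least squares on pilot runs of negligible relative cost. The
  resulting estimate of the normalising constant is exactly unbiased.
\item An algorithm may also choose which kernel to call and from which state.
  We find the exact bound for this problem too, under a non-concentration
  condition that is automatic on finite spaces. It is attained by an SMC sampler
  that performs one MCMC step per iteration.
\item The dominance sought by Dau and Chopin holds with no mixing condition once
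  the waste-free output is recycled (Corollary~\ref{cor:dom}). For the usual
  waste-free estimate it can fail by a factor exponential in $T$, even with the
  best $P$ (Proposition~\ref{prop:counter}).
\end{enumerate}

Section~\ref{sec:algo} describes the algorithm and Section~\ref{sec:theory}
states the results. Section~\ref{sec:prac} discusses their practical scope, and
Section~\ref{sec:ex} works out two examples. All proofs are in the appendix.

\subsection{Related work}

For independent samples from each $\pi_t$, efficient estimation is understood
through the theory of biased sampling \citep{GVW88,Kong03,SC08}. We borrow from
\citet{Kong03} the device of treating $\nu$ as unknown. For a single ergodic
chain with an unknown kernel, \citet{GW95,GW99} show that the ergodic average is
efficient, whether or not the chain is known to be reversible. Our problem
combines the two, and adds resampling and chains that are too short to mix.

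The closest methods that we know of come from molecular simulation.
\citet{Wu14,Wu16} combine short trajectories from several temperatures by
maximum likelihood, under a reversible Markov model on finitely many cells. We
work on a general space with arbitrary invariant kernels, and prove matching
upper and lower bounds for the particle system itself.

Within SMC, particles from earlier iterations are commonly recycled by
importance sampling; see e.g.\ \citet{South19}. \citet{LCV26} give
finite-sample complexity bounds for standard and waste-free SMC under mixing
assumptions. \citet{PCB26} show that waste-free SMC and annealed importance
sampling have the same asymptotic variance when the temperatures become dense.
Worst-case lower bounds are known when exact samples from the tempered
distributions are available; see \citet{Guo26} and its references. Our bounds
are specific to each model and have exact constants, but they are asymptotic.

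Several ingredients are taken from elsewhere. Martingale control variates appear
in \citet{HG02}, and a similar structure underlies efficient off-policy
evaluation \citep{KU20}. Regression on a growing set of control variates is
studied by \citet{PS19}. Tilted resampling comes from \citet{PS99}. For a single
chain, \citet{WAS20} show that the best splitting rule allocates particles in
proportion to a conditional standard deviation; our formula \eqref{eq:Vopt} has
the same form. In the lower bound we deal with adaptive algorithms by padding
the experiment, following \citet{Arm22}.

\section{Proposed algorithm}\label{sec:algo}

\subsection{Notations}

Let $\X$ be a standard Borel space and $T\ge1$. All functions are measurable.
The functions $\gamma_0,\dots,\gamma_T$ are known and fixed throughout, and we
set $\gamma_{-1}=1$. The following is a standing assumption.

\begin{assumption}[G]
For $0\le t\le T$, $\gamma_t=G_t\gamma_{t-1}$ with $0\le G_t\le G_{\max}<\infty$.
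\end{assumption}

Given a probability measure $\nu$ with $\nu(\gamma_T)>0$, let
$L_t=\nu(\gamma_t)$ and $\pi_t=\gamma_t\nu/L_t$. A \emph{model} consists of such
a $\nu$ and of Markov kernels $M_1,\dots,M_T$ with $\pi_{t-1}M_t=\pi_{t-1}$. We
write
\[
 \rho_t=\frac{\gamma_{t-1}}{L_{t-1}},\qquad
 Q_t(\dd x,\dd y)=\pi_{t-1}(\dd x)M_t(x,\dd y),\qquad
 \sigma_t^2(u)=M_t(u^2)-(M_tu)^2 .
\]
Thus $\sigma_t(u)$ is a function of $x$, namely the standard deviation of $u$
after one step from $x$. A sequence of models \emph{converges} if $\nu$ and each
$Q_t$ converge in total variation.

Let $\varphi$ be bounded. We consider three estimands. To each we attach a
function $\psi$, its \emph{gradient}:
\[
\begin{array}{c|ccc}
\text{estimand} & Z(\varphi)=\nu(\gamma_T\varphi) & \log L_T & \pi_T(\varphi)\\ \hline
\psi & \gamma_T\varphi & \gamma_T/L_T & \gamma_T(\varphi-\pi_T(\varphi))/L_T
\end{array}
\]
In particular $L_T=Z(1)$. Results of \citet{DC22} are numbered as in the arXiv
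version.

\subsection{A generic SMC sampler}

A \emph{design} consists of proportions $\alpha_0,\dots,\alpha_T>0$ and, for
each $t\ge1$, a number of steps $k_t\ge1$, a probability vector
$(\omega_{t,p})_{0\le p\le k_t}$, and a bounded function $b_t\ge1$, the tilt.
Its \emph{allocation} is the vector $n$ with $n_0=\alpha_0$ and
$n_t=\alpha_tk_t$, and its \emph{cost} is $\sum_tn_t$. Its \emph{complexity} is
the least $\Lambda\ge2$ such that $\Lambda^{-1}\le\alpha_t\le\Lambda$ and
$b_t\le\Lambda$ for all $t$. The design is \emph{untilted} if every $b_t$ equals
one.

\begin{algorithm}
\caption{Generic SMC sampler of size $N$}\label{alg:smc}
\DontPrintSemicolon
Set $N_t=\lceil\alpha_tN\rceil$ for all $t$\;
Draw $X_0^1,\dots,X_0^{N_0}$ independently from $\nu$; set
$\Gamma_0=N_0^{-1}\sum_i\delta_{X_0^i}$\;
\For{$t=1,\dots,T$}{
 Set $\mu_t(\dd x)=G_{t-1}(x)\Gamma_{t-1}(\dd x)$; if $\mu_t=0$, set all later
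 measures to zero and stop\;
 Draw $X_t^{i,0}$, $i\le N_t$, independently from $b_t\mu_t/\mu_t(b_t)$\;
 For $p=1,\dots,k_t$ and $i\le N_t$, draw $X_t^{i,p}\sim M_t(X_t^{i,p-1},\cdot)$\;
 Set $\displaystyle\Gamma_{t,p}=\frac{\mu_t(b_t)}{N_t}\sum_{i=1}^{N_t}
 \frac{\delta_{X_t^{i,p}}}{b_t(X_t^{i,0})}$ for $0\le p\le k_t$, and
 $\Gamma_t=\sum_p\omega_{t,p}\Gamma_{t,p}$\;
}
\end{algorithm}

The \emph{usual} estimate of $Z(\varphi)$ is $\Gamma_T(G_T\varphi)$. Those of
$\log L_T$ and $\pi_T(\varphi)$ follow by taking a logarithm or a ratio.
Standard SMC is the untilted design with $\alpha_t=1$, $k_t=k$ and
$\omega_{t,k}=1$. Waste-free SMC with chains of length $P\ge2$ is the untilted
design with $\alpha_0=1$ and, for $t\ge1$, $\alpha_t=1/P$, $k_t=P-1$ and
$\omega_{t,p}=1/P$.

\subsection{Control variates provided by the run}

A \emph{linear statistic} is a quantity of the form
\begin{equation}\label{eq:lin}
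 S=\Gamma_0(f_0)+\sum_{t=1}^T\sum_{p=0}^{k_t}\Gamma_{t,p}(f_{t,p}),
\end{equation}
where the functions are bounded. We identify $S$ with this list of functions.
Its \emph{integrand} is $\psi_S=f_0+\sum_{t,p}\gamma_{t-1}f_{t,p}$. In every
model, $\E S=\nu(\psi_S)$ (Lemma~\ref{lem:mart}). The statistics
\[
 D_{t,0}(f)=\Gamma_{t,0}(f)-\Gamma_{t-1}(G_{t-1}f),\qquad
 D_{t,p}(f)=\Gamma_{t,p}(f)-\Gamma_{t,p-1}(f)\quad(p\ge1)
\]
have integrand zero, so they are control variates. They record how the estimate
of one integral changes during a resampling step or an MCMC step. No knowledge
of $\nu$ or $M_t$ is needed to compute them.

\subsection{Proposed algorithm: recycled SMC}

Fix a dictionary $e_1,e_2,\dots$ of functions bounded by one whose span is dense
in $L^2(\nu)$. For instance, take the indicators of a countable algebra
$\mathcal A$ that generates the $\sigma$-field; this works for every $\nu$. Fix
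integers $J=J_N\to\infty$ with $\log J=o(\log N)$. Finally, fix a finite or
countable list $\Des$ of designs with a common cost and a common bound on the
$k_t$.

\begin{algorithm}
\caption{Recycled SMC estimate of $Z(\varphi)$}\label{alg:rec}
\DontPrintSemicolon
Among the first $J$ designs of $\Des$, keep those of complexity at most $J$\;
For each of them, perform $B=\lceil N^{1/3}\rceil$ independent pilot runs of
Algorithm~\ref{alg:smc}, of size $B$\;
Choose the design and the coefficients $\beta_{t,p,j}\in[-J,J]$ that minimise
the empirical variance, over the pilot runs, of
\[
 \Gamma_T(G_T\varphi)+\sum_{t,p}\sum_{j\le J}\beta_{t,p,j}D_{t,p}(e_j);
\]
let $\widehat\V$ be $B$ times this minimum\;
Perform a fresh run of size $N$ with the chosen design, and return the value
$\widehat Z$ of the chosen statistic\;
\end{algorithm}

We take $N$ large enough for at least one design to be kept, and break ties
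measurably. Two lists matter. The first consists of a single untilted design;
Algorithm~\ref{alg:rec} then post-processes an ordinary SMC run. The second,
denoted by $\Des_1$, consists of all designs with $k_t=1$, $\omega_{t,1}=1$,
rational $\alpha_t$ summing to one, and tilts that are $\mathcal A$-simple
functions with positive integer values.

\section{Efficiency as $N\to+\infty$}\label{sec:theory}

\subsection{Two variances}

For bounded functions $u=(u_1,\dots,u_T)$, let
\[
 \psi^u=\psi-\sum_{t=1}^T\rho_t\,(u_t-M_tu_t).
\]
By invariance, $\nu(\psi^u)=\nu(\psi)$. Define
\begin{align}
 \V_n(\psi)&=\inf_uF_n(u),\qquad
 F_n(u)=\frac{\Var_\nu(\psi^u)}{n_0}
 +\sum_{t=1}^T\frac{\pi_{t-1}(\sigma_t^2(u_t))}{n_t},\label{eq:Vn}\\
 \Vopt(\psi)&=\inf_u\Big\{\Var_\nu(\psi^u)^{1/2}
 +\sum_{t=1}^T\pi_{t-1}(\sigma_t(u_t))\Big\}^2.\label{eq:Vopt}
\end{align}
In words, one splits $\psi$ into $T+1$ pieces, assigns one piece to $\nu$ and
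one to each kernel, and takes the best split.

For a linear statistic, let $\V(S)=\lim_NN\Var(S)$, which exists by
Lemma~\ref{lem:mart}. Define functions $h$ backwards by
\begin{equation}\label{eq:back}
 h_{t,p}=f_{t,p}+M_th_{t,p+1}+\omega_{t,p}G_th_{t+1,0},\qquad
 h_0=f_0+G_0h_{1,0},
\end{equation}
with $h_{t,k_t+1}=0$ and $h_{T+1,0}=0$.

\begin{prop}\label{prop:waste}
Let $\psi$ be bounded.
\begin{enumerate}
\item Consider an untilted design with allocation $n$, and a linear statistic
$S$ with integrand $\psi$. Let $\bar h_t=k_t^{-1}\sum_{p\ge1}h_{t,p}$ and
$u_t=k_tL_{t-1}\bar h_t$. Then
\begin{equation}\label{eq:waste}
 \V(S)=F_n(u)+\sum_{t=1}^T\frac{L_{t-1}^2}{\alpha_t}
 \Big\{\Var_{\pi_{t-1}}(h_{t,0})
 +\sum_{p=1}^{k_t}\pi_{t-1}\big(\sigma_t^2(h_{t,p}-\bar h_t)\big)\Big\}.
\end{equation}
The infimum of $\V(S)$ over all such $S$ is $\V_n(\psi)$.
\item The infimum of $\V(S)$ over the designs of $\Des_1$ and the linear
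statistics with integrand $\psi$ is $\Vopt(\psi)$.
\end{enumerate}
\end{prop}

Equation~\eqref{eq:waste} shows three sources of waste. The split $u$ may be
poor, resampling adds noise, and the steps of a chain may be used unevenly. The
control variates remove all three at once.

\begin{prop}\label{prop:dual}
Let $I_t(w)=\sup_u\{2\pi_{t-1}(w(u-M_tu))-\pi_{t-1}(\sigma_t^2(u))\}$, the
supremum being over bounded $u$. For bounded $\psi$,
\[
 \V_n(\psi)=\sup_{w\in L^2(\nu)}\Big\{2\Cov_\nu(\psi,w)-n_0\Var_\nu(w)
 -\sum_{t=1}^Tn_tI_t(w)\Big\}.
\]
If $M_t$ is reversible, $I_t(w)$ is the integral of $(1-\lambda)/(1+\lambda)$
against the spectral measure of $w$ for $M_t$ in $L^2(\pi_{t-1})$.
\end{prop}

Information therefore adds up over calls. Each call to $M_t$ contributes $I_t$,
and resampling has no effect on the total.

\subsection{Central limit theorem}

Let $\V^{\Des}(\psi)$ be the infimum of $\V(S)$ over the designs in $\Des$ and
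the linear statistics with integrand $\psi$. By Proposition~\ref{prop:waste}, it
equals $\V_n(\psi)$ for a single untilted design with allocation $n$, and
$\Vopt(\psi)$ for $\Des=\Des_1$.

\begin{thm}\label{thm:upper}
Under Assumption (G), fix any model and a bounded $\varphi$, and let
$V=\V^{\Des}(\gamma_T\varphi)$. Algorithm~\ref{alg:rec} makes at most
$N(\sum_tn_t+o(1))$ calls to $\nu$ and the kernels. Moreover:
\begin{enumerate}
\item $\widehat Z$ is an unbiased estimate of $Z(\varphi)$.
\item $N\Var(\widehat Z)\to V$, $\widehat\V\to V$ in probability, and
$\sqrt N(\widehat Z-Z(\varphi))\Rightarrow\Nor(0,V)$.
\item If the model varies with $N$ and converges to the given one, then
$\limsup_NN\,\E(\widehat Z-Z(\varphi))^2\le V$. Here $\E$ and $Z(\varphi)$ refer
to the $N$-th model.
\item There are estimates of $\log L_T$ and of $\pi_T(\varphi)$, with the same
cost, that are asymptotically normal with variance $\V^{\Des}(\psi)$, where
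$\psi$ is the corresponding gradient.
\end{enumerate}
\end{thm}

For $\log L_T$, we take the logarithm of $\widehat Z$ with $\varphi=1$, when it
is positive. For $\pi_T(\varphi)$, we compute the usual estimate $c$ from one
extra run of size $B$ of the first design, with $c=0$ if it is undefined. We then
apply Algorithm~\ref{alg:rec} to $\varphi-c$ and return
$c+\widehat Z/\Gamma_T(G_T)$, the denominator coming from the final run.

\subsection{Lower bounds}

We now show that nothing is gained by going beyond linear statistics, or beyond
SMC. Set $M_0(x,\cdot)=\nu$. At step $i$, a \emph{black-box algorithm} either
stops, or chooses $t_i\in\{0,\dots,T\}$ and $x_i\in\X$ and receives
$y_i\sim M_{t_i}(x_i,\cdot)$. Its choices and its final estimate are arbitrary
measurable functions of its past observations and of auxiliary randomness. We
consider sequences of algorithms, indexed by $N$, whose number of calls has a
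deterministic bound of order $N$. The two assumptions below are required only at
the given model.

\begin{assumption}[A]
The number of calls to $\nu$, divided by $N$, tends to $n_0$ in probability. For
$t\ge1$, whenever $f_N\to f$ in $L^1(\pi_{t-1})$,
\[
 N^{-1}\sum_{i:\,t_i=t}f_N(x_i)\to n_t\,\pi_{t-1}(f)\quad\text{in probability}.
\]
\end{assumption}

\begin{assumption}[U]
For each $t\ge1$ there is a set $E_t$ with $\pi_{t-1}(E_t)=1$ such that, whenever
$f_N\ge0$ and $\pi_{t-1}(f_N)\to0$,
\[
 N^{-1}\sum_{i:\,t_i=t}(\ind_{E_t}f_N)(x_i)\to0\quad\text{in probability}.
\]
\end{assumption}

Assumption (A) says that $M_t$ is called from states distributed as $\pi_{t-1}$.
It implies (U), which only prevents the calls from piling up on sets of
vanishing probability. On a finite space every algorithm satisfies (U), with
$E_t$ the support of $\pi_{t-1}$. With a single design,
Algorithms~\ref{alg:smc} and~\ref{alg:rec} satisfy (U), and they satisfy (A) if
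the design is untilted (Lemma~\ref{lem:AU}).

\begin{thm}\label{thm:lower}
Under Assumption (G), fix any model and one of the three estimands $\vartheta$,
with gradient $\psi$. Consider one of the following classes of black-box
algorithms:
\begin{enumerate}
\item[(a)] those that satisfy (A) with a given positive allocation $n$, in which
case let $V=\V_n(\psi)$;
\item[(b)] those that satisfy (U) and make at most $N(1+o(1))$ calls, in which
case let $V=\Vopt(\psi)$.
\end{enumerate}
There is a family of models indexed by $\theta\in\R$, which converges to the
given model as $\theta\to0$, with the following property. For every algorithm in
the class, with output $\widehat\vartheta_N$, and every continuous non-decreasing
$\ell:[0,\infty)\to[0,\infty)$,
\[
 \sup_H\,\liminf_{N\to\infty}\,\max_{\tau\in H}\,
 \E_{\tau/\sqrt N}\,\ell\Big(\sqrt N\,\big|\widehat\vartheta_N
 -\vartheta(\tau/\sqrt N)\big|\Big)\ \ge\ \E\,\ell\big(\sqrt V\,|\xi|\big).
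\]
Here $H$ ranges over the finite subsets of $\R$ and $\xi\sim\Nor(0,1)$. In case
(a), if the given kernels are reversible, so are those of the family.
\end{thm}

Take $\ell(x)=x^2$ and compare with Theorem~\ref{thm:upper}(3). For
$Z(\varphi)$, the local minimax risk of class (a) is exactly $\V_n$, and that of
class (b) is exactly $\Vopt$. In case (b), the value is approached within the
class by single designs of $\Des_1$. With the whole list $\Des_1$,
Algorithm~\ref{alg:rec} attains it at every model; we do not claim that this last
algorithm satisfies (U) when $\X$ is infinite.

\subsection{Comparing the asymptotic variances of standard, waste-free and
recycled SMC}

Fix the estimand $\log L_T$ or $\pi_T(\varphi)$. Let $\V^{\mathrm{std},k}$ and
$\V^{\mathrm{wf},P}$ be the asymptotic variances of the usual estimates in the
standard and waste-free designs. When the kernels are uniformly ergodic,
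\citet[Theorems 1 and 2]{DC22} also consider $P\to\infty$. With
$\bar G_t=G_tL_{t-1}/L_t$, they obtain respectively
\[
 \V^{\mathrm{wf},\infty}=\Var_\nu(\bar G_0)+\sum_{t=1}^Tv_\infty(M_t,\bar G_t),
 \qquad
 \V^{\mathrm{wf},\infty}=v_\infty\big(M_T,\bar G_T(\varphi-\pi_T(\varphi))\big),
\]
where $v_\infty(M,f)$ is the asymptotic variance of the ergodic average of $f$.
Write $\V_{\mathbf 1}$ for $\V_n(\psi)$ with $n=(1,\dots,1)$. This is the
variance of recycled standard SMC with $k=1$.

\begin{cor}\label{cor:dom}
Under Assumption (G), for every model, every $k\ge1$ and every $P\ge2$:
\begin{enumerate}
\item $\V_{\mathbf 1}\le k\,\V^{\mathrm{std},k}$ and
$\V_{\mathbf 1}\le\V^{\mathrm{wf},P}$.
\item Recycled waste-free SMC has asymptotic variance at most
$\frac P{P-1}\,k\,\V^{\mathrm{std},k}$. This is the variance of standard SMC
with $k$ steps and the same number of calls to each kernel.
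\item If the kernels are uniformly ergodic,
$\V_{\mathbf 1}\le\V^{\mathrm{wf},\infty}$. For $\pi_T(\varphi)$ the inequality
is strict unless $\V^{\mathrm{wf},\infty}=0$.
\end{enumerate}
\end{cor}

\section{Practical considerations}\label{sec:prac}

\subsection{Choice of $k$ and $P$}

Every allocation $n$ is realised by the one-step design with $\alpha_t=n_t$. So,
to first order and after recycling, longer chains bring no benefit. What remains
to be chosen is the allocation. By Proposition~\ref{prop:dual}, $\V_n$ is a
supremum of affine functions of $n$, so this is a convex problem.

These statements concern the limit $N\to\infty$ with $T$ fixed. Our remainder
bounds are exponential in $T$, and post-processing cannot recover a region that
the particles have not visited. At a given $N$, long chains may still be needed
for the sampler to find the target at all.

\subsection{Choice of the dictionary}

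A dense dictionary is needed only to reach the bound. With a finite dictionary
and a single design, the proof of Theorem~\ref{thm:upper} applies with $V$
replaced by the smallest variance available in its span. Since $\beta=0$ is
allowed, this never exceeds the asymptotic variance of the usual estimate.
Unbiasedness holds for every dictionary and every $N$.

\subsection{Variance estimation}

When $V>0$, Theorem~\ref{thm:upper}(2) shows that $\widehat\V$ gives
asymptotically valid confidence intervals at no extra cost. The estimate
$\widehat Z$ of $L_T$ may be negative, with vanishing probability, so it cannot
be used as it stands inside a pseudo-marginal algorithm.

\section{Examples}\label{sec:ex}

\subsection{Nested sets}

We return to the artificial example of \citet[Section 3.4]{DC22}. Let
$\X=A_0\supset A_1\supset\cdots$ with $\nu(A_t)=r^t$, and let
$\gamma_t=\ind_{A_t}$. The kernel $M_t$ draws from $\pi_{t-1}$ with probability
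$q$ and stays put otherwise. Here $r,q\in(0,1)$. Set
\[
 \kappa=\frac q{2-q},\qquad R_t=r^{t-1}+\kappa\,\frac{1-r^t}{1-r}.
\]

\begin{prop}\label{prop:nested}
In this model, $\V_{\mathbf 1}=\Var_{\pi_T}(\varphi)/(rR_T)$ for
$\pi_T(\varphi)$, and $\V_{\mathbf 1}=\sum_{t=1}^T(1-r)/(rR_t)$ for $\log L_T$.
\end{prop}

Consider $\pi_T(\varphi)$. By Proposition 5 of \citet{DC22},
$\V^{\mathrm{wf},\infty}=\Var_{\pi_T}(\varphi)/(r\kappa)$. Hence
$\V_{\mathbf 1}/\V^{\mathrm{wf},\infty}\to1-r$ as $T\to\infty$. With the common
choice $r=1/2$, the waste-free estimate uses half of the available information.
By the same proposition, the limit of $\V_{\mathbf 1}/(k\V^{\mathrm{std},k})$ is
at most $4(1-r)$ for every $k$. Finally, if $(1-q)^2>r$, the ratio
$\V^{\mathrm{std},1}/\Var_{\pi_T}(\varphi)$ grows exponentially with $T$, while
it stays bounded for the recycled estimate from the same sampler.

\subsection{Failure of dominance without recycling}

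Suppose that $M_T$ is reversible, with spectrum in $[-1,\lambda]$ on centred
functions. For $\pi_T(\varphi)$, keeping only the last term of the standard
variance gives
$\V^{\mathrm{wf},\infty}\le\frac{1+\lambda}{1-\lambda}\V^{\mathrm{std},k}$. So
the usual long-chain estimate dominates when $k\ge(1+\lambda)/(1-\lambda)$.
Without a quantitative condition, no choice of $P$ is guaranteed to help.

\begin{prop}\label{prop:counter}
For all large $T$, there is a tempering sequence on four states with
$1\le G_t\le2$, and with reversible, positive semi-definite and uniformly ergodic
kernels, and there is a function with $|\varphi|=1$, such that for
$\pi_T(\varphi)$,
\[
 \V^{\mathrm{std},1}\le T+2,\qquad
 \inf_{2\le P\le\infty}\V^{\mathrm{wf},P}\ge\tfrac15\,2^{T/3}.
\]
\end{prop}

\section{Concluding remarks}

\subsection{Connection with tempering algorithms}

Simulated and parallel tempering use the same black boxes as an SMC sampler. A
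Harris ergodic run of either, with fixed tuning and with draws from $\nu$,
satisfies (A), because it can be coupled with a stationary run. By
Theorem~\ref{thm:lower}, no estimate computed from such a run has a smaller local
minimax risk for $Z(\varphi)$ than recycled SMC with the same allocation.
\citet{Syed24} relate SMC and parallel tempering under idealised mixing
assumptions; the present comparison involves no rate of mixing.

\subsection{Further work}

The main open question is how large $N$ must be for the gain to appear, for
instance when a small dictionary captures the slow directions of the kernels. We
have no useful finite-sample bound and report no simulations. Our lower bounds
do not cover methods that open the black boxes, by using gradients, transition
densities, rejected proposals or common random numbers. Nor do they cover
kernels tuned during the run. Finally, the models in
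Theorem~\ref{thm:lower}(b) need not be reversible, so an algorithm that is told
that the kernels are reversible might improve on $\Vopt$.

\appendix
\section{Proofs}

We use the martingale central limit theorem in the following form
\citep[Corollary 3.1 and the remarks after it]{HH80}. If a martingale difference
array satisfies the conditional Lindeberg condition, and its conditional
variances sum in probability to a constant $V$, then its sum converges in law to
$\Nor(0,V)$.

\subsection{Linear statistics}

Write $\nu_t=\gamma_{t-1}\nu=L_{t-1}\pi_{t-1}$. For $p\ge1$, let
$\Delta_{t,p}(f)=\Gamma_{t,p}(f)-\Gamma_{t,p-1}(M_tf)$. Comparing the function
integrated by each measure, we see that \eqref{eq:back} is equivalent to
\begin{equation}\label{eq:decomp}
 S=\Gamma_0(h_0)+\sum_{t=1}^T\Big\{D_{t,0}(h_{t,0})
 +\sum_{p=1}^{k_t}\Delta_{t,p}(h_{t,p})\Big\}.
\end{equation}
The map from the functions $f$ to the functions $h$ is a triangular bijection.
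Taking integrands in \eqref{eq:decomp} gives
\begin{equation}\label{eq:integrand}
 \psi_S=h_0+\sum_{t=1}^T\gamma_{t-1}(I-M_t)\sum_{p=1}^{k_t}h_{t,p}.
\end{equation}
Define
\begin{multline}\label{eq:VS}
 \V(S)=\frac{\Var_\nu(h_0)}{\alpha_0}+\sum_{t=1}^T\frac1{\alpha_t}
 \Big\{\nu_t(b_t)\,\nu_t(h_{t,0}^2/b_t)-\nu_t(h_{t,0})^2\\
 +\nu_t(b_t)\sum_{p=1}^{k_t}
 \nu_t\big(b_t^{-1}M_t^{p-1}\sigma_t^2(h_{t,p})\big)\Big\}.
\end{multline}
Below, $C$ denotes constants that depend only on $T$, $G_{\max}$, the bound on
the $k_t$ and $\|\varphi\|_\infty$. They do not depend on the model.

\begin{lem}\label{lem:mart}
Consider a design of complexity $\Lambda$, and let all functions in
\eqref{eq:lin} be bounded by one. Then $\E S=\nu(\psi_S)$, and $S-\E S$ is a sum
of at most $C\Lambda N$ martingale differences bounded by $\Lambda^C/N$. If
$\langle S\rangle$ is the sum of their conditional variances, then
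\[
 N^2\,\E(S-\E S)^4\le\Lambda^C,\qquad
 \E\big|N\langle S\rangle-\V(S)\big|\le\Lambda^CN^{-1/2}.
\]
In particular, $|N\Var(S)-\V(S)|\le\Lambda^CN^{-1/2}$.
\end{lem}

\begin{proof}
Reveal the variables one at a time, in increasing order of $t$, then $p$, then
$i$. Each of $\Gamma_0(h_0)-\nu(h_0)$, $D_{t,0}(h_{t,0})$ and
$\Delta_{t,p}(h_{t,p})$ is a sum of conditionally centred terms, one for each
variable of the corresponding layer. So $\E S=\nu(h_0)$, which equals
$\nu(\psi_S)$ by \eqref{eq:integrand} and invariance.

The functions $h$ are bounded by $C$, and
$\Gamma_{t,p}(1)\le\mu_t(b_t)\le\Lambda G_{\max}\Gamma_{t-1}(1)$. Hence all
masses are at most $\Lambda^C$, and the differences are at most $\Lambda^C/N$.
The fourth moment bound follows from Azuma's inequality.

The conditional variances of the first layer sum to $\Var_\nu(h_0)/N_0$. Those
of $D_{t,0}(h_{t,0})$ sum to
\[
 N_t^{-1}\big\{\mu_t(b_t)\mu_t(h_{t,0}^2/b_t)-\mu_t(h_{t,0})^2\big\}.
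\]
Those of $\Delta_{t,p}(h_{t,p})$ sum to $N_t^{-1}\mu_t(b_t)W$, where
\[
 W=\frac{\mu_t(b_t)}{N_t}\sum_{i=1}^{N_t}
 \frac{\sigma_t^2(h_{t,p})(X_t^{i,p-1})}{b_t(X_t^{i,0})^2}.
\]
Given the first $t-1$ iterations, $W$ is an average of $N_t$ independent terms
bounded by $\Lambda^C$, with mean
$\mu_t(b_t^{-1}M_t^{p-1}\sigma_t^2(h_{t,p}))$. For bounded $g$, the quantity
$\mu_t(g)$ is itself a linear statistic, with mean $\nu_t(g)$. By what precedes,
it lies within $\Lambda^C\|g\|_\infty N^{-1/2}$ of this mean in $L^2$. All
factors are bounded by $\Lambda^C$, and $|N/N_t-1/\alpha_t|\le\Lambda^2/N$.
Replacing the factors by their limits, one at a time, gives \eqref{eq:VS} with
the stated error.
\end{proof}

\begin{lem}\label{lem:cont}
Fix a design.
\begin{enumerate}
\item Every linear statistic with integrand zero is of the form
$\sum_{t,p}D_{t,p}(g_{t,p})$ with bounded $g_{t,p}$.
\item For a fixed model, $\V(S)$ is continuous in the functions of
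\eqref{eq:lin}, for the norm of $L^2(\nu)$.
\item For fixed functions, $\V(S)$ is continuous in the model.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Apply \eqref{eq:back} with the identity in place of $M_t$. This writes $S$
as $\Gamma_0(g_0)+\sum D_{t,p}(g_{t,p})$, and the integrand of the latter is
$g_0$.

(2) The density of $\pi_{t-1}$ with respect to $\nu$ is bounded. The kernel $M_t$
is a contraction of $L^2(\pi_{t-1})$, and multiplication by $G_t$ is bounded from
$L^2(\pi_t)$ to $L^2(\pi_{t-1})$. So $h_0\in L^2(\nu)$ and
$h_{t,p}\in L^2(\pi_{t-1})$ are bounded linear functions of the $f$'s, and
\eqref{eq:VS} is a bounded quadratic form in them.

(3) Mark the converging models with a prime. We have
\[
 \int\pi_{t-1}(\dd x)\,\|M_t'(x,\cdot)-M_t(x,\cdot)\|_{\mathrm{TV}}
 \le2\|Q_t'-Q_t\|_{\mathrm{TV}}\to0 .
\]
Hence, if $g'$ is uniformly bounded and tends to $g$ in $L^1(\pi_{t-1})$, then
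$M_t'g'\to M_tg$ in the same sense. Products preserve this mode of convergence,
and multiplication by $G_t$ carries it from $\pi_t$ to $\pi_{t-1}$. By backward
induction, every function integrated in \eqref{eq:VS} converges in this sense.
Since $\nu'\to\nu$ in total variation, the integrals converge.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:waste}}

For any design, set $u_t=k_tL_{t-1}\bar h_t$. Then \eqref{eq:integrand} reads
$h_0=\psi^u$. Conversely, for any bounded $u$, the statistic
\begin{equation}\label{eq:Su}
 S_u=\Gamma_0(\psi^u)+\sum_{t=1}^T\frac1{k_tL_{t-1}}
 \sum_{p=1}^{k_t}\Delta_{t,p}(u_t)
\end{equation}
has integrand $\psi$. For this statistic $h_{t,0}=0$, and
$h_{t,p}=u_t/(k_tL_{t-1})$ for $p\ge1$.

(1) Put $b_t=1$ in \eqref{eq:VS} and use invariance to remove $M_t^{p-1}$. Since
$\sigma_t^2$ is a quadratic form,
\[
 \sum_{p\ge1}\sigma_t^2(h_{t,p})
 =k_t\sigma_t^2(\bar h_t)+\sum_{p\ge1}\sigma_t^2(h_{t,p}-\bar h_t).
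\]
This gives \eqref{eq:waste}. It follows that $\V(S)\ge\V_n(\psi)$ and that
$\V(S_u)=F_n(u)$.

(2) Let $k_t=1$. The resampling terms in \eqref{eq:VS} are non-negative, so
\[
 \V(S)\ge\frac{\Var_\nu(\psi^u)}{\alpha_0}
 +\sum_{t=1}^T\frac{\pi_{t-1}(b_t)\,\pi_{t-1}(\sigma_t^2(u_t)/b_t)}{\alpha_t},
\]
with equality for $S_u$. By Cauchy--Schwarz, the $t$-th numerator is at least
$\pi_{t-1}(\sigma_t(u_t))^2$. This value is approached within $\Des_1$. Indeed,
approximate $\sigma_t(u_t)+\varepsilon$ in $L^1(\pi_{t-1})$ by
$\mathcal A$-simple functions with rational values at least $\varepsilon$,
rescale them to have integer values, and let $\varepsilon\to0$. Finally, for
$a_t\ge0$, the infimum of $\sum_ta_t^2/\alpha_t$ over positive rational
$\alpha_t$ summing to one is $(\sum_ta_t)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The pilot runs make $O(JB^2)=o(N)$ calls. Every candidate statistic has integrand
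$\gamma_T\varphi$, and the final run is independent of the pilot runs given the
chosen design. This proves (1).

Let $\mathcal C_N$ be the set of candidates, that is, of pairs formed by a
retained design and a coefficient vector. Let $V_N=\inf_{\mathcal C_N}\V(S)$, so
that $V_N\ge V$. Take any design of $\Des$ and any statistic with integrand
$\gamma_T\varphi$. By Lemma~\ref{lem:cont}(1), it equals
$\Gamma_T(G_T\varphi)+\sum D_{t,p}(g_{t,p})$. By Lemma~\ref{lem:cont}(2), we may
replace each $g_{t,p}$ by a finite combination of the $e_j$ with an arbitrarily
small change in $\V$. The resulting statistic belongs to $\mathcal C_N$ for all
large $N$. Hence $V_N\to V$.

Let $\widehat\V(S)$ be $B$ times the empirical variance of $S$ over the pilot
runs. For each of at most $J$ designs, $\widehat\V$ and $\V$ are quadratic forms
in at most $CJ$ coefficients bounded by $J$. Apply Lemma~\ref{lem:mart} with size
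$B$, and use polarisation. Each entry of the first form has a bias and a standard
deviation of at most $J^CB^{-1/2}$ as an estimate of the corresponding entry of
the second. Therefore
\[
 \eta_N:=\sup_{\mathcal C_N}|\widehat\V(S)-\V(S)|
 \quad\text{satisfies}\quad\E\,\eta_N\le J^CN^{-1/6}\to0,
\]
uniformly over models. The chosen statistic $\widehat S$ satisfies
$V_N\le\V(\widehat S)\le V_N+2\eta_N$. So $\V(\widehat S)$ and $\widehat\V$ both
tend to $V$ in $L^1$.

The functions that define $\widehat S$ are bounded by $J^C$. Applying
Lemma~\ref{lem:mart} conditionally on the pilot runs gives
\begin{equation}\label{eq:oracle}
 |N\Var(\widehat Z)-V_N|\le J^CN^{-1/6}
\end{equation}
in every model. The lemma also shows that $\sqrt N(\widehat Z-Z(\varphi))$ is a
sum of martingale differences bounded by $J^CN^{-1/2}\to0$, whose conditional
variances sum to $\V(\widehat S)+o_\PP(1)$. The martingale central limit theorem
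completes (2).

For (3), fix a candidate $S$, belonging to $\mathcal C_N$ for all large $N$, with
$\V(S)\le V+\varepsilon$ at the limit model. In the $N$-th model, $V_N$ is at
most the value of $\V(S)$ in that model. By Lemma~\ref{lem:cont}(3), the limit of
this value is at most $V+\varepsilon$. We conclude by \eqref{eq:oracle}.

For (4), the case of $\log L_T$ follows from the delta method. For
$\pi_T(\varphi)$, we have $c-\pi_T(\varphi)=O_\PP(B^{-1/2})$. For a candidate $S$
built on $\varphi-c$, let $S'$ be the statistic with the same coefficients built
on $\varphi-\pi_T(\varphi)$. Uniformly over candidates,
$|\V(S)-\V(S')|\le J^C|c-\pi_T(\varphi)|=o_\PP(1)$. The argument above then shows
that $\sqrt N\widehat S'\Rightarrow\Nor(0,L_T^2\V^{\Des}(\psi))$. The error of
the estimate is exactly $\widehat S'/\Gamma_T(G_T)$, and
$\Gamma_T(G_T)\to L_T$ in probability by Lemma~\ref{lem:mart}. \qed

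\begin{lem}\label{lem:AU}
With a single design, Algorithms~\ref{alg:smc} and~\ref{alg:rec} satisfy (U). If
the design is untilted, they satisfy (A).
\end{lem}

\begin{proof}
Consider the event that $\mu_t(1)\ge L_{t-1}/2$ for all $t$ and in all runs. By
the fourth moment bound, its complement has probability
$O(N^{-2}+B\cdot B^{-2})\to0$. On this event, in each run and for $f\ge0$,
\[
 N_t^{-1}\sum_if(X_t^{i,p})\le\frac{2\Lambda}{L_{t-1}}\,\Gamma_{t,p}(f).
\]
The right-hand side has mean $2\Lambda\pi_{t-1}(f)$, which gives (U). If the
design is untilted and $f$ is bounded, the left-hand side equals
$\Gamma_{t,p}(f)/\mu_t(1)$. In the final run this tends to $\pi_{t-1}(f)$, and
the pilot runs are negligible. The displayed bound extends the convergence to
sequences that converge in $L^1(\pi_{t-1})$.
\end{proof}

\subsection{Least favourable directions and proof of Proposition~\ref{prop:dual}}

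Let $H_0$ be the space of centred functions in $L^2(\nu)$. For $t\ge1$, let $H_t$
be the closed subspace of those $g\in L^2(Q_t)$ with
$\int g(x,y)M_t(x,\dd y)=0$ for $\pi_{t-1}$-almost every $x$. Write
\[
 \iota_t(g)(x)=\int g(x,y)^2M_t(x,\dd y),\qquad
 \nabla_tu(x,y)=u(y)-M_tu(x).
\]
Then $\nabla_tu\in H_t$ and $\iota_t(\nabla_tu)=\sigma_t^2(u)$. In
$\mathcal H=H_0\times\dots\times H_T$, the points
\[
 z(u)=\big(\psi^u-\nu(\psi),\nabla_1u_1,\dots,\nabla_Tu_T\big)
\]
form an affine space $z(0)+\mathcal S$.

We call $(w,s_1,\dots,s_T)\in\mathcal H$ a \emph{direction} if the functional
$(f,g)\mapsto\nu(wf)+\sum_tQ_t(s_tg_t)$ vanishes on $\mathcal S$. This means
that, for all $t$ and all bounded $u$,
\begin{equation}\label{eq:orth}
 \pi_{t-1}(w(u-M_tu))=Q_t(s_t\nabla_tu).
\end{equation}
Set $a_t(x,y)=w(x)+s_t(x,y)$ and let $(X,Y)\sim Q_t$. As $s_t$ is conditionally
centred, the right-hand side of \eqref{eq:orth} is $\E[s_t(X,Y)u(Y)]$. The
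conditions on $s_t$ are therefore equivalent to
\begin{equation}\label{eq:marg}
 \E[a_t(X,Y)\mid X]=w(X),\qquad\E[a_t(X,Y)\mid Y]=w(Y).
\end{equation}

\begin{lem}\label{lem:dir}
\leavevmode
\begin{enumerate}
\item[(a)] There is a direction with
$\nu(\psi w)=n_0\nu(w^2)+\sum_tn_tQ_t(s_t^2)=\V_n(\psi)$.
\item[(b)] There is a direction with $\nu(\psi w)=\Vopt(\psi)^{1/2}$,
$\nu(w^2)\le1$, and $\iota_t(s_t)\le1$ almost everywhere for each $t$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Give $\mathcal H$ the squared norm $\nu(f^2)/n_0+\sum_tQ_t(g_t^2)/n_t$, so
that $\|z(u)\|^2=F_n(u)$. Let $z^*=(f^*,g^*)$ be the point of least norm in the
closure of $z(0)+\mathcal S$. It is orthogonal to $\mathcal S$, and
$\langle z^*,z(0)\rangle=\|z^*\|^2=\V_n(\psi)$. Take $w=f^*/n_0$ and
$s_t=g_t^*/n_t$.

(b) Use instead the norm $\nu(f^2)^{1/2}+\sum_t\pi_{t-1}(\iota_t(g_t)^{1/2})$.
The distance from $z(0)$ to $\mathcal S$ is then $\Vopt(\psi)^{1/2}$. By the
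Hahn--Banach theorem, there is a linear functional of norm at most one that
vanishes on $\mathcal S$ and takes this value at $z(0)$. It is also continuous
for the Hilbert norm, so it is represented by a direction $(w,s)$, and
$\nu(w^2)\le1$. Apply it to $g_t(x,y)=\ind_A(x)s_t(x,y)$, with the other
components zero. This gives
$\pi_{t-1}(\ind_A\iota_t(s_t))\le\pi_{t-1}(\ind_A\iota_t(s_t)^{1/2})$ for every
$A$, whence $\iota_t(s_t)\le1$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
For any $u$ and $w$,
\begin{align*}
 \Var_\nu(\psi^u)/n_0&\ge2\Cov_\nu(\psi^u,w)-n_0\Var_\nu(w),\\
 \pi_{t-1}(\sigma_t^2(u_t))/n_t&\ge2\pi_{t-1}(w(u_t-M_tu_t))-n_tI_t(w).
\end{align*}
Summing shows that $\V_n(\psi)$ is at least the supremum. For the direction of
Lemma~\ref{lem:dir}(a), equation \eqref{eq:orth} gives $I_t(w)\le Q_t(s_t^2)$. So
this $w$ achieves at least $2\V_n(\psi)-\V_n(\psi)$. If $M_t$ is reversible, then
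$\pi_{t-1}(\sigma_t^2(u))=\langle u,(I-M_t^2)u\rangle$. The last claim follows
from the spectral theorem and the density of bounded functions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Condition \eqref{eq:marg} says that a direction preserves invariance to first
order. We must turn it into a family of models in which invariance is exact,
although $w$ and $s_t$ may be unbounded.

\begin{lem}\label{lem:family}
For every direction $(w,s)$, there are models $(\nu^\theta,M^\theta)$,
$\theta\in\R$, that converge to the given model as $\theta\to0$ and have the
following properties. First, $\nu^\theta=(1+\theta w+\epsilon_0^\theta)\nu$ with
$\nu(|\epsilon_0^\theta|)=o(\theta^2)$. Second, for $t\ge1$,
\[
 M_t^\theta(x,\dd y)\ge\lambda_t^\theta(x,y)M_t(x,\dd y),\qquad
 0\le\lambda_t^\theta(x,y)=1+\theta c^\theta(x)s_t(x,y)+\epsilon_t^\theta(x,y).
\]
Here $Q_t(|\epsilon_t^\theta|)=o(\theta^2)$, and $c^\theta$ is bounded by $2$ and
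tends to $1$ pointwise. If $Q_t$ and $a_t$ are symmetric, then $M_t^\theta$ is
reversible.
\end{lem}

\begin{proof}
We use repeatedly that, for a square integrable $Y$,
\[
 |\theta|\,\E\big[|Y|\ind\{|\theta Y|>1/2\}\big]
 \le2\theta^2\,\E\big[Y^2\ind\{|\theta Y|>1/2\}\big]=o(\theta^2).
\]
Let $w^\theta=w\ind\{|\theta w|\le1/2\}$ and
$\nu^\theta\propto(1+\theta w^\theta)\nu$. Since $\nu(w)=0$, the first claim
follows.

Fix $t$, and write $\pi,M,Q,a,s$ for $\pi_{t-1},M_t,Q_t,a_t,s_t$. In the new
model the corresponding target is $\pi^\theta=(1+\theta w^\theta)\pi/\zeta$,
where $\zeta=1+\theta\pi(w^\theta)\in[1/2,3/2]$. By \eqref{eq:marg}, both
marginals of the signed measure $\zeta^{-1}(1+\theta a)Q$ equal
$\zeta^{-1}(1+\theta w)\pi$. Its positive part $m$ differs from it by
$o(\theta^2)$ in total variation. So the marginals $m_1,m_2$ of $m$ are within
$o(\theta^2)$ of $\pi^\theta$.

We now round $m$ to a measure with exact marginals, in the manner of
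\citet{AWR17}. Let
\[
 \chi_j=\min\Big(1,\frac{\dd\pi^\theta/\dd\pi}{\dd m_j/\dd\pi}\Big),\qquad
 m'(\dd x,\dd y)=\chi_1(x)\chi_2(y)\,m(\dd x,\dd y).
\]
The marginals $m_j'$ of $m'$ are at most $\pi^\theta$. The mass removed is at
most $\sum_j(m_j-\pi^\theta)_+(\X)=o(\theta^2)$. The deficits
$d_j=\pi^\theta-m_j'$ have the same mass $\varepsilon=o(\theta^2)$. Set
\[
 Q^\theta=m'+\varepsilon^{-1}d_1\otimes d_2,
\]
omitting the last term if $\varepsilon=0$. Both marginals of $Q^\theta$ are
$\pi^\theta$, and $Q^\theta\to Q$ in total variation. Let
\begin{align*}
 \lambda^\theta(x,y)&=\frac{\chi_1(x)\chi_2(y)\,(1+\theta a(x,y))_+}
 {1+\theta w^\theta(x)},\\
 M^\theta(x,\dd y)&=\lambda^\theta(x,y)M(x,\dd y)
 +\varepsilon^{-1}\frac{\dd d_1}{\dd\pi^\theta}(x)\,d_2(\dd y).
\end{align*}
This is a probability measure for $\pi$-almost every $x$. At the other points,
and at all points with $\pi(\{x\})=0$ if $\X$ is finite, set $M^\theta=M$ and
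$\lambda^\theta=1$. Then $\pi^\theta(\dd x)M^\theta(x,\dd y)=Q^\theta$, so
$M^\theta$ leaves $\pi^\theta$ invariant.

Up to $o(\theta^2)$ in $L^1(Q)$, the numerator of $\lambda^\theta$ equals
$1+\theta w^\theta(x)+\theta s(x,y)$. This gives the expansion, with
$c^\theta=1/(1+\theta w^\theta)$. Every step preserves symmetry.
\end{proof}

\emph{Choice of the family.} If $V=0$ there is nothing to prove. Otherwise, take
the direction given by the corresponding part of Lemma~\ref{lem:dir}. Set $I=V$
in case (a) and $I=1$ in case (b). In both cases
\begin{equation}\label{eq:ratio}
 \nu(\psi w)^2/I=V.
\end{equation}
In case (a) with reversible kernels, replace $a_t(x,y)$ by
$\{a_t(x,y)+a_t(y,x)\}/2$. This preserves \eqref{eq:marg}, and does not increase
$Q_t(s_t^2)=Q_t(a_t^2)-\pi_{t-1}(w^2)$. Take the family of
Lemma~\ref{lem:family}. For each of the three estimands,
$\sqrt N\{\vartheta(\tau/\sqrt N)-\vartheta(0)\}\to\tau\,\nu(\psi w)$.

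The sets $E_t$ are regarded as part of the specification of class (b); they are
the supports if $\X$ is finite, and we take $E_t=\X$ in case (a). For
$x\notin E_t$, we set $M_t^\theta(x,\cdot)=M_t(x,\cdot)$, $\lambda_t^\theta=1$
and $s_t=\epsilon_t^\theta=0$. This changes nothing almost everywhere. We also
set $s_t(x,\cdot)=0$ on the null set where it is not centred and square
integrable or, in case (b), where $\iota_t(s_t)>1$. Calls to $\nu$ are included
by setting $s_0(x,y)=w(y)$, with $c^\theta$ replaced by $1$.

\emph{Expansion of the likelihood.} All probabilities in this step refer to the
given model. We use Lenglart's inequality in two forms. A sum of non-negative
adapted terms is $o_\PP(1)$ if the sum of their conditional means is. A
martingale is $o_\PP(1)$ if the sum of its conditional variances is. With (U),
this gives the following fact.

\begin{quote}
$(*)$ If $F_N\ge0$ vanishes for $x\notin E_t$ and $Q_t(F_N)\to0$, then
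$N^{-1}\sum_{i:t_i=t}F_N(x_i,y_i)$ and the sum of the conditional means of its
terms are both $o_\PP(1)$.
\end{quote}

For $t=0$ and functions of $y$, the same holds by Markov's inequality.

Fix $\tau\ne0$ and let $\theta=\tau/\sqrt N$. Write $s_i$, $c_i$, $\epsilon_i$
and $\lambda_i$ for the values of the above functions at the $i$-th call, and
let
\[
 I_N=N^{-1}\sum_i\iota_{t_i}(s_{t_i})(x_i).
\]
In case (a), Assumption (A) gives $I_N\le I+o_\PP(1)$. In case (b), the same
bound holds because each term is at most one.

Apply $(*)$ to the functions $N|\epsilon_t^\theta|$, $(c^\theta-1)^2s_t^2$ and
$s_t^2\ind\{|s_t|>N^{1/8}\}$. The first gives $\sum_i|\epsilon_i|=o_\PP(1)$. The
second shows that $\theta\sum_i(c_i-1)s_i$ and $\theta^2\sum_i(c_i-1)^2s_i^2$ are
$o_\PP(1)$. The third gives the conditional Lindeberg condition for
$N^{-1/2}s_i$, and $\max_i|\theta s_i|=o_\PP(1)$. It also gives
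$N^{-1}\sum_is_i^2=I_N+o_\PP(1)$, since the conditionally centred sum of the
terms $N^{-1}s_i^2\ind\{|s_i|\le N^{1/8}\}$ has variance $O(N^{-1/2})$.
Expanding the logarithm to second order, we obtain
\begin{equation}\label{eq:lan}
 \sum_i\log\lambda_i=\tau N^{-1/2}\sum_is_i-\tfrac12\tau^2I_N+o_\PP(1).
\end{equation}

\emph{Padding.} The information $I_N$ need not converge. Let
$\upsilon_N=(I-I_N)_+^{1/2}$, which is a function of the calls. After the
algorithm stops, reveal one more observation $\xi'$, with conditional law
$\Nor(\tau\upsilon_N,1)$ under the parameter $\tau$. The output of the algorithm
remains an estimate in this larger experiment, whose laws we denote by
$\PP_{N,\tau}$. Put
\begin{align*}
 Y_N&=N^{-1/2}\sum_is_i+\upsilon_N\xi',\\
 \Pi_{N,\tau}&=\exp\big(\tau\upsilon_N\xi'-\tfrac12\tau^2\upsilon_N^2\big)
 \prod_i\lambda_i.
\end{align*}
Under $\PP_{N,0}$, write $\xi'$ as a normalised sum of $N$ independent standard
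Gaussian variables. The martingale central limit theorem then gives
$Y_N\Rightarrow\Nor(0,I)$. By \eqref{eq:lan},
$\log\Pi_{N,\tau}=\tau Y_N-\tau^2I/2+o_\PP(1)$.

The rules of the algorithm do not depend on $\tau$. Hence
$\PP_{N,\tau}\ge\Pi_{N,\tau}\PP_{N,0}$ as measures. The limit law of
$\Pi_{N,\tau}$ has mean one, so $\E\,\Pi_{N,\tau}\to1$ by Fatou's lemma. The
density of the absolutely continuous part of $\PP_{N,\tau}$ therefore differs
from $\Pi_{N,\tau}$ by $o(1)$ in $L^1(\PP_{N,0})$. We have proved that
\[
 \log\frac{\dd\PP_{N,\tau}}{\dd\PP_{N,0}}=\tau Y_N-\tfrac12\tau^2I+o_\PP(1),
 \qquad Y_N\Rightarrow\Nor(0,I).
\]

\emph{Conclusion.} We apply the local asymptotic minimax theorem of H\'ajek and
Le Cam \citep[Theorem 3.11.5]{VW96}. It states that, if the last display holds
for all $\tau\in\R$, and if the rescaled estimands satisfy
$\sqrt N\{\vartheta(\tau/\sqrt N)-\vartheta(0)\}\to\tau\dot\vartheta$, then the
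left-hand side of Theorem~\ref{thm:lower} is at least
$\E\,\ell(|\dot\vartheta\,\xi|/\sqrt I)$. Here $\dot\vartheta=\nu(\psi w)$, and
\eqref{eq:ratio} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:dom}}

By Lemma~\ref{lem:mart} and the delta method, the asymptotic variance of a usual
estimate is $\V(S)$ for a linear statistic whose integrand is the gradient
$\psi$. By Proposition~\ref{prop:waste}, it is at least $\V_n(\psi)$. Moreover,
$\V_n$ is non-increasing in each $n_t$ and homogeneous of degree $-1$ in $n$. The
allocation of standard SMC is at most $k$ in each coordinate. That of waste-free
SMC lies between $(P-1)/P$ and $1$. This proves (1) and (2).

For (3), recall that a uniformly ergodic kernel has a bounded solution of
$u-M_tu=f$ for every bounded centred $f$, and that
$\pi_{t-1}(\sigma_t^2(u))=v_\infty(M_t,f)$. For $\log L_T$, take $f=\bar G_t-1$
at each $t\ge1$. The sum in $\psi^u$ telescopes and leaves $\psi^u=\bar G_0$. For
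$\pi_T(\varphi)$, take $f=\bar G_T(\varphi-\pi_T(\varphi))$ at time $T$, and
$u_t=0$ at earlier times. Then $\psi^u=0$. In both cases
$F_{\mathbf 1}(u)=\V^{\mathrm{wf},\infty}$.

Suppose that the second $u$ is a minimiser. Then $z(u)=z^*$ in the proof of
Lemma~\ref{lem:dir}(a). Hence $w=0$, and $\V_{\mathbf 1}=\nu(\psi w)=0$. \qed

\subsection{Proof of Proposition~\ref{prop:nested}}

The kernel $M_t$ multiplies centred functions by $1-q$, so
$I_t(w)=\kappa\Var_{\pi_{t-1}}(w)$. The quadratic part of the formula in
Proposition~\ref{prop:dual} is thus given by the bilinear form
\[
 \mathcal Q(g,w)=\Cov_\nu(g,w)+\kappa\sum_{s=1}^T\Cov_{\pi_{s-1}}(g,w).
\]
Let $g$ vanish outside $A_{t-1}$ and have $\nu(g)=0$. If $t<T$, assume also that
$g$ is constant on $A_t$. The covariance under $\pi_{s-1}$ is then
$r^{1-s}\nu(gw)$ for $s\le t$, and zero for $s>t$. Hence
$\mathcal Q(g,w)=r^{1-t}R_t\,\nu(gw)$ for all $w$. It follows that, if
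$\psi-\nu(\psi)$ is an orthogonal sum of such functions $g_t$, then
$\V_{\mathbf 1}=\sum_tr^{t-1}\nu(g_t^2)/R_t$.

For $\pi_T(\varphi)$, there is a single term $g_T=\psi$, and
$\nu(\psi^2)=r^{-T}\Var_{\pi_T}(\varphi)$. For $\log L_T$, take
$g_t=r^{-t}(\ind_{A_t}-r\ind_{A_{t-1}})$, for which $\nu(g_t^2)=r^{-t}(1-r)$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Let $x=(a,z)\in\{0,1\}\times\{-1,1\}$. Under $\nu$, let $z$ be uniform and
independent of $a$, with $\nu(a=1)=1/(1+2^T)$. Take $\gamma_t=2^{ta}$,
$\varphi=z$ and $\delta=2^{-T}$. With probability $\delta$, the kernel $M_t$
draws from $\pi_{t-1}$. Otherwise it stays put, except that $M_T$ redraws $z$
uniformly when $a=1$. Each kernel is a mixture of orthogonal projections and
satisfies Doeblin's condition.

The functions $\varphi_j=z\ind\{a=j\}$, $j=0,1$, are centred and orthogonal under
every $\pi_t$. They are eigenfunctions of every $M_t$ with eigenvalue $1-\delta$,
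except that $M_T\varphi_1=0$. Also $\pi_{T-1}(a=0)=2/3$, and $\bar G_T$ equals
$3/4$ on $\{a=0\}$ and $3/2$ on $\{a=1\}$.

For standard SMC with $k=1$, formula \eqref{eq:VS} gives
$\V^{\mathrm{std},1}=\sum_{t=0}^T\Var_{\pi_{t-1}}(g_t)$, where $\pi_{-1}=\nu$,
$g_T=\bar G_T\varphi$ and $g_{t-1}=\bar G_{t-1}M_tg_t$. For $t<T$,
\[
 g_t=(1-\delta)^{T-t}(L_{t-1}/L_T)\,\varphi_0,
\]
which is bounded by one. The term $t=T$ is at most $2$. So
$\V^{\mathrm{std},1}\le T+2$.

For waste-free SMC, Proposition 3 of \citet{DC22} gives
\[
 \V^{\mathrm{wf},P}=\Var_\nu(g_0)+\sum_{t=1}^Tv_P(M_t,g_t),\qquad
 g_{t-1}=\bar G_{t-1}\,\frac1P\sum_{p=0}^{P-1}M_t^pg_t,
\]
with the same $g_T$. Here $v_P(M,g)$ is $P$ times the variance of the average of
$g$ over $P$ consecutive states of the stationary chain. The $\varphi_1$
component of $g_0$ yields
\[
 \Var_\nu(g_0)\ge\nu(a=1)\Big(\frac{2^T}{PL_T}\Big)^2(1-\delta)^{2PT}
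 \ge\frac{2^{T-2}}{P^2}(1-\delta)^{2PT}.
\]
The $\varphi_0$ component of $g_T$ yields
\[
 v_P(M_T,g_T)\ge\frac38\Big\{1+2\sum_{j=1}^{P-1}
 \Big(1-\frac jP\Big)(1-\delta)^j\Big\}.
\]
The expression in braces is non-decreasing in $P$ and is at least
$P(1-\delta)^P$. Its limit gives the corresponding bound for $P=\infty$.

Let $P_0=\lfloor2^{T/3}\rfloor$. We use the first bound for $P\le P_0$ and the
second for $P\ge P_0$. In both cases
$\V^{\mathrm{wf},P}\ge(\frac14-o(1))2^{T/3}$ as $T\to\infty$, uniformly in $P$.
\qed

\end{document}
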